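# Free-configuration Biased Sampling: Convergence for Every Free Space, and Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bialkowski, Otte and Frazzoli showed that the density of their kd-tree sampler converges to the uniform density on the free space when the obstacle boundary has measure zero. They gave no rate. We prove that the same algorithm converges almost surely in total variation for *every* measurable free space of positive volume. We extend their pointwise theorem to a Dini class and show that it fails just outside that class. For free spaces of regularity $s\in(0,1]$ in dimension $d$, where finite perimeter gives $s=1$, the error after $n$ draws is $O(n^{-s/(5(d+s))})$. If cells are instead cut at their midpoints, the cumulative error is $O(n^{d/(d+s)})$, and no sampler improves on this in the worst case by more than a constant factor.

## I. Introduction

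This note strengthens the convergence theorem that Bialkowski, Otte and Frazzoli proved in [2] for the sampler of [1]. That theorem assumes a boundary of measure zero and concludes that the sampling density converges almost surely at almost every point. We prove the following.

- The unmodified algorithm converges almost surely in total variation with no assumption on the boundary (Theorem 7).
- Pointwise convergence holds under a local Dini condition that includes the hypothesis of [2], but not for all compact free spaces (Theorem 8).
- On regular free spaces the unmodified algorithm has an explicit polynomial rate (Theorem 9).
- Cutting at midpoints gives the minimax cumulative error among all samplers, without knowledge of the regularity (Theorems 12 and 13). The unmodified algorithm misses this rate when $d\ge14$ (Proposition 14).

We know of no earlier rate for this sampler. The closest guarantees concern other problems. Achdou et al. [3] find near-minimax rejection rates for Hölder densities bounded away from zero, and the indicator of a free space has neither property. Lu et al. [4] and O'Hagan et al. [5] bound the sampling regret on a fixed partition. A hierarchical sampler with midpoint cuts is proposed in [4], but its analysis is left open.

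Several of our tools are standard: embedding in continuous time [6], following a size-biased line of descent [7], and proving lower bounds with hidden bumps, as in [3]. The shrinking of kd-tree cells under general distributions is studied in [8, Ch. 20] and [9]. Proposition 14 exploits the elongated cells known from the analysis of partial match queries [10], [11].

## II. Algorithm

The configuration space is $S=[0,1]^d$. The free space $A\subseteq S$ is measurable, with volume $\alpha=|A|>0$. The target density is $f_{\rm F}=1_A/\alpha$.

We identify each node $v$ of the kd-tree with its box, whose volume is $V_v$. A leaf stores counters $F$ and $T$ and has weight $m=F/T$. The root starts with $F=T=0$ and has weight $1$ until it is cut. One draw proceeds as follows.

1. Select a leaf $v$ with probability proportional to $V_vm$.
2. Draw $x$ uniformly from $v$ and add $1$ to $T$.
3. If $x\notin A$ (a *collision*), stop. Otherwise (a *success*), add $1$ to $F$.
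4. Cut $v$ orthogonally to axis $1+(\text{depth of }v \bmod d)$. Each child $c$ receives the counters $(V_c/V_v)(F,T)$.

Under the **sample rule** the cut passes through $x$. This is the algorithm of [1], [2]. As in the text and proofs of [2], the weight is refreshed after a collision, although the pseudocode there omits this assignment. Under the **midpoint rule** the cut halves $v$, and nothing else changes.

Let $f_n$ be the sampling density after $n$ draws, and put

$$\mathrm{TV}_n=\tfrac12\int_S|f_n-f_{\rm F}|,\qquad \mathrm{Reg}_n=\mathbb E\sum_{i=0}^{n-1}\mathrm{TV}_i .$$

The expected number of collisions in $n$ draws is at most $\mathrm{Reg}_n$.

## III. Analysis

For a box $v$, let

$$a_v=|A\cap v|,\qquad p_v=a_v/V_v,\qquad e_v=\min(a_v,V_v-a_v).$$

The sum of the $e_v$ does not increase when a partition is refined. We measure regularity on a box $Q\subseteq S$ by the usual $K$-functional,

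$$\omega_Q(h)=\inf_{g\in C^1(Q)}\Big\{\int_Q|1_A-g|+h\sum_j\int_Q|\partial_jg|\Big\},\qquad \omega=\omega_S .$$

Smooth functions are dense in $L^1$, so $\omega(h)\to0$ as $h\to0$ for every $A$.

For $0<s\le1$ and $L\ge1$, call $A$ **$(s,L)$-regular** if $\omega(h)\le Lh^s$ for all $h>0$. Mollification shows that sets of finite perimeter are regular with $s=1$. It also gives regularity $s$ when the $h$-neighbourhood of $\partial A$ has volume $O(h^s)$. For a finite union of boxes, $\omega(h)$ is at most $h$ times the area of the boundary inside $S$.

Below, $C$ is an absolute constant, and $C_*$ may depend on $d,s,L$ and a lower bound for $\alpha$.

We run the algorithm in continuous time, letting each leaf draw at rate $V_vm$. The law of the sequence of draws is unchanged, and the total rate is at most $1$. Node $v$ is born at time $B_v$ and cut at time $D_v$, after $G_v$ draws. The variable $G_v$ is geometric with parameter $p_v$, and infinite if $p_v=0$. The successful point is uniform in $A\cap v$ and independent of $G_v$.

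We may therefore generate the infinite tree of boxes $\mathcal T$ first. Under the midpoint rule it is the full dyadic tree. Given $\mathcal T$, the $G_v$ and the unit exponentials that drive the clocks are all independent. Let $\mathcal E_k$ be the sum of $e_v$ over depth $k$ of $\mathcal T$.

For the leaf $v$ containing $x$ at time $t$, let $m_t(x)$ be its weight, and put

$$\phi_t(x)=F/V_v,\qquad \tau_t(x)=T/V_v,\qquad \chi_t=\tau_t-\phi_t .$$

These three functions are nondecreasing in $t$. When $v$ is born, the first two equal $\phi_v=\sum_w1/V_w$ and $\tau_v=\sum_wG_w/V_w$, summed over the strict ancestors of $v$.

In a non-root node, draw number $g+1$ occurs with probability $(1-p_v)^g$ and takes mean time $(\tau_v+g/V_v)/(\phi_vV_v)$. Thus, when $a_v>0$,

$$\mathbb E[D_v-B_v\mid\mathcal T,\tau_v]\le\frac{\tau_v+1/a_v}{\phi_va_v},\qquad \mathbb E[G_v/V_v\mid\mathcal T]=\frac1{a_v}. \tag{1}$$

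Here $\phi_v\ge1$. The root has mean lifetime $1/\alpha$.

With all other variables fixed, $D_v$ increases with $G_v$. Chebyshev's association inequality gives, for nonincreasing $g\ge0$,

$$\mathbb E[g(G_v)1_{\{D_v>t\}}\mid\mathcal T,B_v]\le\mathbb E[g(G_v)\mid\mathcal T]\;\mathbb P(D_v>t\mid\mathcal T,B_v). \tag{2}$$

Finally, put

$$Z_t=\int_Sm_t,\qquad \Delta_t=\int_S|m_t-1_A|,\qquad I(t)=\mathbb E\int_0^t\Delta_u\,du .$$

The sampling density at time $t$ is $m_t/Z_t$. Since $|Z_t-\alpha|\le\Delta_t$, its total variation error is at most $\Delta_t/\max(Z_t,\alpha)$. By a Poisson tail bound, draw $n$ occurs before time $n/2$ with probability at most $e^{-n/6}$. Hence

$$\mathbb E\sup_{i\ge n}\mathrm{TV}_i\le\alpha^{-1}\,\mathbb E\sup_{u\ge n/2}\Delta_u+e^{-n/6}. \tag{3}$$

The first three statements apply to both rules.

**Proposition 1.** Disjoint boxes $v\subseteq Q$ with all sides at most $h$ satisfy $\sum_ve_v\le\omega_Q(h)$.

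*Proof.* We have $e_v=\min_c\int_v|1_A-c|$. Take for $c$ the mean of a smooth function $g$ on $v$. The Poincaré inequality on a box gives $e_v\le\int_v|1_A-g|+h\sum_j\int_v|\partial_jg|$. Sum over $v$ and take the infimum over $g$. ∎

**Proposition 2.** For $u'\le u$, with an empty maximum read as zero,

$$m_u(x)\le m_{u'}(x)+\max\{1/G_v:\ x\in v,\ u'<D_v\le u\}.$$

*Proof.* The claim is trivial if the root is still a leaf at time $u'$. Otherwise, collisions lower the weight, and the first cut after $u'$ raises it by at most $1/G_v$. Any later node is born with some weight $F/T$ and passes on the weight $(F+1)/(T+G_v)\le\max(F/T,1/G_v)$. ∎

Let $\psi(x)=x\ln(e/x)$ on $[0,1]$ and $\psi(x)=1$ for $x>1$. This function is concave and nondecreasing. The geometric law gives

$$(V_v-a_v)\,\mathbb E[1/G_v\mid\mathcal T]=a_v\ln(1/p_v).$$

By the log-sum inequality, disjoint boxes of total free volume $x$ satisfy $\sum a_v\ln(1/p_v)\le\psi(x)$. Apply this to the boxes with $p_v<1/2$, and use $a_v\ln(1/p_v)\le V_v-a_v$ for the others. We obtain

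$$\mathbb E\sum_{\text{depth }k}\frac{V_v-a_v}{G_v}\le2\psi(\mathbb E\mathcal E_k). \tag{4}$$

The next lemma turns a bound on the cumulative error into a bound for all later times.

**Lemma 3.** For an integer $K\ge1$ and $\theta=2(2^K+I(t))/t$,

$$\mathbb E\int_S\sup_{u\ge t}|m_u-1_A|\le(K+2)\psi(\theta)+3\sum_{k\ge K}\psi(\mathbb E\mathcal E_k).$$

*Proof.* We may assume $\theta\le1$. Let $Y_u$ be the free volume in leaves of depth less than $K$ at time $u$. It is nonincreasing. Write $a_v=a_vm+a_v(1-m)$. The first term is the success rate of $v$, and these nodes have fewer than $2^K$ successes in all. Thus $\mathbb E\int_0^tY_u\,du\le2^K+I(t)$, and $\mathbb EY_{t/2}\le\theta$.

We compare times $u\ge t$ with a time $u'\in[t/2,t]$, and average over $u'$. The errors at time $u'$ contribute at most $2I(t)/t\le\theta$.

On $A$, outside a set of volume $Y_{t/2}$, the weight can fall after time $t/2$ only through a collision at depth at least $K$. Node $v$ has a collision with probability $1-p_v$, and $a_v(1-p_v)\le e_v$. The further contribution of $A$ is therefore at most $\theta+\sum_{k\ge K}\mathbb E\mathcal E_k$.

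Off $A$, Proposition 2 bounds the further contribution by

$$\mathbb E\sum_v\frac{V_v-a_v}{G_v}\,1_{\{D_v>t/2\}} .$$

For depths $k\ge K$ use (4). At each depth $k<K$, the nodes with $D_v>t/2$ have total free volume at most $Y_{t/2}$. By (2), the log-sum inequality and concavity, they contribute at most $\psi(\theta)$. ∎

From here through Theorem 9 we use the **sample rule**. The marginals of the uniform law on $A\cap v$ are continuous. Each cut therefore divides the free volume in proportions $U$ and $1-U$, where $U$ is uniform and independent of earlier cuts. In particular, almost surely every node has $a_v>0$ and is eventually cut.

**Lemma 4.** Let $h_k=(3/4)^{k/(2d)}$. The boxes of depth $k$ with a side longer than $h_k$ have expected total free volume at most $2dh_k$. Consequently $\mathbb E\mathcal E_k\le\omega(h_k)+2dh_k$, and $\mathcal E_k\to0$ almost surely.

*Proof.* Let $\ell_j(v)$ be the $j$th side of $v$. A cut along axis $j$ replaces $a_v\ell_j(v)$ by two terms whose sum is at most $\max(U,1-U)\,a_v\ell_j(v)$. Other cuts preserve the sum. Since $\mathbb E\max(U,1-U)=3/4$,

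$$\mathbb E\sum_{\text{depth }k}a_v\ell_j(v)\le(3/4)^{\lfloor k/d\rfloor}\le2h_k^2 .$$

Markov's inequality gives the first claim, and Proposition 1 gives the second. The last follows because $\mathcal E_k$ is nonincreasing. ∎

Collisions slow a node and its descendants, so we must bound the resulting delays. Fix a node $w$ and condition on the variables of its strict ancestors. Choose an independent point $\xi$ uniformly in $A\cap w$, and write $\hat{\mathbb P}$ for the joint law. Let $w=v_0\supset v_1\supset\cdots$ be the nodes containing $\xi$. We abbreviate $a_{v_k}$ to $a_k$, and likewise for the other quantities.

By size-biasing, the ratios $r_k=a_k/a_{k-1}$ are independent with density $2r$ on $(0,1)$. So the numbers $\ln(a_0/a_k)$, $k\ge1$, form a Poisson process of rate $2$.

Also $1/p_k$ is a martingale, because $\sum_c(a_c/a_v)(V_c/a_c)=V_v/a_v$, summed over the children of $v$. Doob's inequality for $R=\sup_k1/p_k$ gives

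$$\hat{\mathbb P}(R>y)\le\frac1{p_wy},\qquad \hat{\mathbb E}R^{2/3}\le Cp_w^{-2/3}. \tag{5}$$

For $t\ge16$, call $w$ **$t$-ready** if $B_w$, $\tau_w$ and $1/a_w$ are all at most $t^{1/4}$.

**Lemma 5.** If $w$ is $t$-ready, then

(a) $\hat{\mathbb P}(\phi_t(\xi)<t/y)\le Cp_w^{-1}(y^{-1/4}+t^{-1/6})$ for $y\ge1$;

(b) $\hat{\mathbb E}\,\#\{k:\ a_k>1/t,\ D_k>t/2\}\le Cp_w^{-1/6}$.

*Proof.* Let $\kappa=\kappa(\delta)$ be the first $k$ with $a_k\le\delta$. Suppose first that $\delta\le t^{-1/2}$. By (1), $\hat{\mathbb E}[D_0\mid\mathcal T,\xi]\le3/\delta$.

For $k\ge1$ we have $\phi_k\ge R^{-1}\sum_{i<k}1/a_i\ge1/(Ra_{k-1})$. For $1\le k\le\kappa$, (1) then gives

$$\hat{\mathbb E}[D_k-B_k\mid\mathcal T,\xi]\le R\Big(\frac{\tau_wa_{k-1}}{a_k}+\frac1{a_k}+\frac{a_{k-1}}{a_k^2}\Big)\le\frac{3R}{(\delta a_{k-1})^{1/2}\,r_k^2},$$

where we used $\tau_w\le\delta^{-1/2}$ and $\delta<a_{k-1}\le1$. Therefore

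$$\hat{\mathbb E}[D_\kappa\mid\mathcal T,\xi]\le\frac{3R(1+Y)}\delta,\qquad Y=\sum_{k=1}^\kappa(\delta/a_{k-1})^{1/2}r_k^{-2}.$$

Now $\hat{\mathbb E}r_k^{-4/3}=3$. Subadditivity and the Poisson intensity give

$$\hat{\mathbb E}Y^{2/3}\le3\Big(1+\int_\delta^\infty(\delta/a)^{1/3}\,\frac{2\,da}a\Big)=21 .$$

Apply Markov's inequality conditionally, then $\min(1,x)\le x^{1/3}$, and then Cauchy–Schwarz with (5). This yields

$$\hat{\mathbb P}(D_{\kappa(\delta)}>t/2)\le Cp_w^{-1/3}\big((\delta t)^{-1/3}+t^{-1/6}\big). \tag{6}$$

The last term makes (6) valid for $\delta>t^{-1/2}$ too, by monotonicity in $\delta$.

For (a), take $\delta=y^{3/4}/t$. If $R\le y^{1/4}$ and $D_\kappa\le t/2$, then $\phi_t(\xi)\ge1/V_\kappa\ge t/y$. Now use (5) and (6).

For (b), group the indices $k$ by the condition $a_k\in(e^i/t,e^{i+1}/t]$, for $0\le i\le\ln t$. The size of a group is stochastically at most $1+\mathrm{Poisson}(2)$. The group contributes only if $D_{\kappa(e^i/t)}>t/2$. By Cauchy–Schwarz and (6), the expected total is at most

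$$Cp_w^{-1/6}\sum_{0\le i\le\ln t}\big(e^{-i/6}+t^{-1/12}\big)\le Cp_w^{-1/6}.\qquad∎$$

The next lemma is the main step. If a box is nearly all free or nearly all obstacle, its error is small throughout any late window $[t,2t]$, however irregular $A$ is inside it.

**Lemma 6.** Let $w$ be a $t$-ready node other than the root, and let $X_w=\int_w\sup_{t\le u\le2t}|m_u-1_A|$. Conditionally on the variables of its strict ancestors,

$$\mathbb EX_w\le\begin{cases}CV_w\big((1-p_w)^{1/5}+t^{-1/7}\big),&p_w\ge1/2,\\ CV_w\,p_w^{2/5},&p_w<1/2.\end{cases}$$

*Proof.* Suppose $p_w\ge1/2$, and put $\eta=1-p_w$. Throughout the window, $1-m_u\le\chi_{2t}/\phi_t$. Each collision in $w$ adds $1$ to $\int_w\chi$, and these collisions occur at rate at most $\eta V_w$. So $\mathbb E\int_w\chi_{2t}\le V_w(t^{1/4}+2\eta t)$. Separating the points where $\phi_t<t/y$ and using Lemma 5(a), we get

$$\mathbb EX_w/V_w\le\eta+C(y^{-1/4}+t^{-1/6})+y\,(t^{-3/4}+2\eta).$$

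Take $y=(\eta+t^{-3/4})^{-4/5}$.

Now suppose $p_w<1/2$. We first count the draws inside $w$ up to time $t$. Let $N$ be the number of successes among them, so that $\mathbb EN\le a_wt$. Put $\epsilon=\sqrt{p_w}$ and consider

$$\Psi=\sum_{\text{leaves in }w}(F/\epsilon-T)^+ .$$

Initially $\Psi\le t^{1/4}/\epsilon$. A success raises $\Psi$ by at most $1/\epsilon$, and sharing the counters between children leaves it unchanged. Collisions never raise it. A collision made at weight above $\epsilon$ lowers it by $1$, with at most one exception in each of the $2N+1$ nodes.

The number of draws made at weight above $\epsilon$ is therefore at most $(t^{1/4}+N)/\epsilon+3N+1$. Since $a_wt\ge t^{3/4}$, its mean is at most $5a_wt/\epsilon$. The other draws occur at rate at most $\epsilon V_w$. Hence

$$\frac2t\,\mathbb E\int_{t/2}^t\int_wm_u\,dx\,du\le12V_w\sqrt{p_w}. \tag{7}$$

Next fix $g>0$. Call a node $v\subseteq w$ *quick* if $G_v\le g$, $B_v\le2t$ and $D_v>t/2$. Since $\mathbb P(G_v\le g\mid\mathcal T)\le gp_v$, (2) bounds the expected total volume of quick nodes by

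$$g\,\mathbb E\sum_{v\subseteq w}a_v1_{\{B_v\le2t,\ D_v>t/2\}} .$$

On average at most $1+4a_wt$ nodes of $w$ are born by time $2t$. So those with $a_v\le1/t$ contribute at most $5a_w$ to this expectation. By Lemma 5(b), the rest contribute at most $Ca_wp_w^{-1/6}$.

Outside the quick nodes, Proposition 2 gives $m_u\le m_{u'}+1/g$ whenever $t/2\le u'\le t\le u\le2t$. Averaging over $u'$ and using (7),

$$\mathbb EX_w/V_w\le p_w+12\sqrt{p_w}+1/g+Cg\,p_w^{5/6}.$$

Take $g=p_w^{-5/12}$. ∎

**Theorem 7.** Under the sample rule, $\mathbb P(\lim_n\mathrm{TV}_n=0)=1$ for every measurable $A$ with $|A|>0$.

*Proof.* For $j\ge4$ let $t=2^j$ and $K=\lceil\sqrt j\rceil$. Let $\mathcal F_j$ be generated by the variables of the nodes of depth less than $K$. Let $H_j\in\mathcal F_j$ be the event that all nodes of depth $K$ are $t$-ready.

At a fixed position of depth $K$, the ratio $a_w/\alpha$ is a product of $K$ independent uniform variables. Since $\mathbb EU^{-1/2}=2$, the probability that some such $a_w$ is below $t^{-1/16}$ is at most $\alpha^{-1/2}4^Kt^{-1/32}$. If none is, then (1) gives $\mathbb E[\tau_w\mid\mathcal T]\le Kt^{1/16}$ and $\mathbb E[B_w\mid\mathcal T]\le K^2t^{1/8}$. Therefore

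$$\mathbb P(H_j^c)\le\alpha^{-1/2}4^Kt^{-1/32}+2^{K+1}K^2t^{-1/8},$$

which is summable in $j$.

Let $X=\sum_wX_w$, summed over depth $K$. Then $X\ge\sup_{t\le u\le2t}\Delta_u$. On $H_j$, Lemma 6 and Jensen's inequality give

$$\mathbb E[X\mid\mathcal F_j]\le C\big(\mathcal E_K^{1/5}+t^{-1/7}\big).$$

The right side tends to zero almost surely, by Lemma 4.

On $H_j$ the $X_w$ are conditionally independent given $\mathcal F_j$, and $0\le X_w\le V_w$. The conditional variance of $X_w$ is at most $V_w^2\le2V_wa_w$ if $p_w\ge1/2$. Otherwise it is at most $V_w\mathbb E[X_w\mid\mathcal F_j]\le CV_wa_w^{2/5}$. Thus

$$\operatorname{Var}(X\mid\mathcal F_j)\le C\max_wa_w^{2/5}\le C\Big(\sum_wa_w^2\Big)^{1/5}.$$

Since $\mathbb E\sum_wa_w^2=\alpha^2(2/3)^K$, Chebyshev's inequality gives

$$\mathbb P\big(H_j,\ X>\mathbb E[X\mid\mathcal F_j]+1/j\big)\le Cj^2(2/3)^{K/5}.$$

This is also summable. By the Borel–Cantelli lemma, $\Delta_u\to0$ almost surely. ∎

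Pointwise convergence, the mode used in [2], does require regularity. If $|\partial A|=0$, almost every point is interior to a box with $\omega_Q=0$. Part (a) below therefore contains the theorem of [2].

**Theorem 8.** Use the sample rule.

(a) Suppose almost every point of $S$ is interior to a box $Q$ with $\int_0^1\omega_Q(h)\,dh/h<\infty$. Then almost surely $f_n(x)\to f_{\rm F}(x)$ for almost every $x$.

(b) There is a compact $A$ with $|A|\ge1/2$ and $\omega(h)=O(1/\ln(1/h))$ such that, almost surely, $\liminf_nf_n(x)<f_{\rm F}(x)$ for almost every $x\in A$.

*Proof.* (a) Countably many closed boxes $Q'$, each in the interior of such a $Q$, cover almost all of $S$. Fix one. For large $k$, a box of depth $k$ that meets $Q'$ and has sides at most $h_k$ lies in $Q$. The hypothesis gives $\sum_k\omega_Q(h_k)<\infty$. By Proposition 1 and Lemma 4,

$$\mathbb E\sum_{v\cap Q'\ne\emptyset}e_v<\infty .$$

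Moreover,

$$a_v\,\mathbb P(G_v>1\mid\mathcal T)\le e_v,\qquad (V_v-a_v)\,\mathbb P(G_v\le g\mid\mathcal T)\le ge_v .$$

Apply Borel–Cantelli along the nodes containing $x$. Almost surely, for almost every $x\in Q'$, we have $G_k=1$ eventually if $x\in A$, and $G_k\to\infty$ if $x\notin A$.

In the first case $\chi_t(x)$ is bounded and $\phi_t(x)\to\infty$, so $m_t(x)\to1$. In the second case the weight at depth $k$ is at most $\sum_{i<k}V_i^{-1}\big/\sum_{i<k}G_iV_i^{-1}$, which tends to zero. Dominated convergence gives $Z_t\to\alpha$.

(b) For $i\ge1$ let $N_i=3^{2^i}$. Remove from $S$ all points for which the fractional part of $N_ix_1$ lies in $(0,2^{-i-1})$ for some $i$. The remaining set $A$ is compact, with $|A|\ge1/2$. For every $j$,

$$\omega(h)\le2h\sum_{i\le j}N_i+2^{-j-1}.$$

Taking the largest $j$ with $N_j\le h^{-1/2}$ gives the stated modulus.

Follow $\xi$ from the root. By the strong law, $a_k\ge e^{-k}$ eventually. For large $k$ with $2^{i-1}<k\le2^i$, the first side of $v_k$ is then at least $1/N_i$. Whole periods cover at least half of this side, so

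$$1-p_k\ge2^{-i-2}\ge\frac1{8k}.$$

Extend $(r_k)$ to a two-sided independent sequence, and put $\sigma_k=\sum_{l\ge0}r_kr_{k-1}\cdots r_{k-l}$. This sequence is stationary and ergodic, with mean $2$. So the indices with $\sigma_k\le4$ have positive density, and $\sum_{k:\,\sigma_k\le4}(1-p_k)=\infty$.

Given $\mathcal T$ and $\xi$, the $G_k$ are independent. Hence infinitely many of these indices have $G_k\ge2$. At such an index, the counter $F$ at birth equals $\sum_{i<k}V_k/V_i\le R\sigma_k\le4R$. The weight just after the cut is therefore at most $(4R+1)/(4R+2)$. Since $R<\infty$, and $Z_t\to\alpha$ by Theorem 7, Fubini's theorem finishes the proof. ∎

The deviations in (b) occur just after successes. They therefore persist if $f_n$ is indexed by the size of the tree, as in [2].

**Theorem 9.** Under the sample rule, if $A$ is $(s,L)$-regular, then

$$\mathbb E\sup_{i\ge n}\mathrm{TV}_i\le C_*\,n^{-s/(5(d+s))}.$$

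*Proof.* Put $\beta=0.205\,s/d$. Since $\frac12\log_2(4/3)>0.207$, Lemma 4 gives

$$\sum_{k\ge K}(k+1)\,\psi(\mathbb E\mathcal E_k)\le C_*2^{-\beta K}. \tag{8}$$

Choose $\lambda$ slightly smaller than $d/(d+s)$, so that

$$\gamma=\min\Big\{\lambda\beta,\ \frac{1-\lambda}5,\ \frac16\Big\}>\frac s{5(d+s)} .$$

Let $t$ be large, so that the root is $t$-ready, and let $K=\lceil\lambda\log_2t\rceil$.

Follow $\xi$ from the root. If no $v_k$ with $k\ge K$ has a collision, then $\chi_t(\xi)\le\sum_{k<K}G_k/V_k$. This sum has mean at most $2^K/\alpha$, because $\hat{\mathbb E}[1/r_k]=2$. Lemma 5(a) with $y=(t/2^K)^{4/5}$ gives

$$\mathbb E\int_A(1-m_t)\le\sum_{k\ge K}\mathbb E\mathcal E_k+C_*\big(y^{-1/4}+t^{-1/6}\big)+\frac{y2^K}t\le C_*t^{-\gamma}.$$

Next we bound the expected number of collisions by time $t$, which equals $\mathbb E\int_0^t\int_{S\setminus A}m_u\,dx\,du$. A leaf of depth $k$ has $F\le k$. So a non-root node of depth at most $K$ makes at most $1+K/\epsilon$ draws at weight above $\epsilon$. With $\epsilon=(2^K/t)^{1/2}$, the expected number of draws at depths up to $K$ is at most

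$$1/\alpha+\epsilon t+2^{K+1}(1+K/\epsilon)\le C_*t^{1-\gamma}.$$

The children of a node $v$ of depth $k\ge K$ have weight at most $(k+1)/G_v$. By (4) and (8), the deeper nodes contribute at most $C_*t2^{-\beta K}$ collisions.

Together these estimates give $I(t)\le C_*t^{1-\gamma}$. Lemma 3 then gives $\mathbb E\sup_{u\ge t}\Delta_u\le C_*t^{-\gamma}\ln^2t$, and (3) completes the proof. ∎

We turn to the **midpoint rule**.

**Lemma 10.** Under the midpoint rule,

$$I(t)\le\frac1\alpha+C\sqrt t+Ct\sum_{w\in\mathcal T}\min\big(\sqrt{V_w/t},\,e_w\big).$$

*Proof.* A leaf of depth $k\ge1$ has $F=1-2^{-k}\in[1/2,1)$. After $g$ collisions its weight is at most $1/(1+g)$. Count its draws from any stopping time onward. The square of this count grows at mean rate at most $2V_v$. So the conditional expected number of further draws in $v$ up to time $t$ is at most $\nu_v=\sqrt{2V_vt}$. In particular, the conditional probability that it is subsequently cut by time $t$ is at most $p_v\nu_v$. Put

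$$b_w=\min\big(\nu_w,\ p_w(1-p_w)\nu_w^2\big)\le2t\min\big(\sqrt{V_w/t},\,e_w\big).$$

The part of $I(t)$ off $A$ is the expected number of collisions by time $t$. The root contributes at most $1/\alpha$, and its children at most $2\sqrt t$. The children $c$ of any other node $w$ contribute at most

$$\min(1,p_w\nu_w)\sum_c(1-p_c)\nu_c\le\sqrt2\,b_w .$$

Successes in $v$ occur at rate $a_vm$. The part of $I(t)$ on $A$ is therefore the expected sum of $(1-m)/m$ over the successes in non-root nodes by time $t$, with $m$ evaluated just before each success. We have $(1-m)/m\le2(T-F)$.

A collision in $w$ contributes $V_v/V_w$ to $T-F$ in each node $v\subseteq w$. Given the past at that collision, its expected cost is at most

$$2\sum_{v\subseteq w}\frac{V_v}{V_w}\,p_v\nu_v=2p_w\nu_w\sum_{j\ge0}2^{-j/2}\le7p_w\nu_w .$$

A non-root node $w$ has on average at most $(1-p_w)\min(1/p_w,\nu_w)$ collisions by time $t$, so they cost at most $7b_w$. The collisions of the root cost at most $7\sqrt{2t}$. ∎

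**Lemma 11.** In the dyadic tree, for every $k$ and $0<\delta\le1$,

$$\sum_{\text{depth }k}\min(\delta,e_w)\le5\,\omega(4\delta^{1/d}).$$

*Proof.* Let $l$ be the least depth with $2^{-l}\le\delta$. Boxes of depth $l$ form a grid and have sides at most $2\delta^{1/d}$. If $k\ge l$, apply Proposition 1.

Otherwise, colour the boxes of depth $l$ according to whether $p_v>1/2$. If all those inside $w$ have one colour, then $e_w$ is the sum of their $e_v$. Such $w$ contribute at most $\omega(2\delta^{1/d})$ in total.

Every other $w$ contains two boxes of different colours with a common facet. Their union is a box with sides at most $4\delta^{1/d}$, whose free volume and obstacle volume are both at least $2^{-l-1}\ge\delta/4$. These unions are disjoint for different $w$. By Proposition 1 there are at most $4\omega(4\delta^{1/d})/\delta$ of them. ∎

**Theorem 12.** Under the midpoint rule, if $A$ is $(s,L)$-regular, then for $n\ge2$,

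$$\mathrm{Reg}_n\le C\,\frac ds\Big(\frac{Ln}\alpha\Big)^{d/(d+s)},\qquad \mathbb E\sup_{i\ge n}\mathrm{TV}_i\le C_*\,n^{-s/(d+s)}\ln^2n .$$

*Proof.* Let $t\ge1$ and $x_k=(2^k/t)^{1/2}$. By Lemma 11 with $\delta=1/(x_kt)$, depth $k$ contributes at most $\min\{x_k,\,20L(x_kt)^{-s/d}\}$ to the sum in Lemma 10. Split the sum over $k$ where $x_k$ passes $L^{d/(d+s)}t^{-s/(d+s)}$. Both parts are geometric series, and we obtain

$$I(t)\le1/\alpha+C(d/s)(Lt)^{d/(d+s)}. \tag{9}$$

Take $t=n/\alpha$, and let $N$ be the number of draws by time $t$. The draw rate times the total variation error is at most $\Delta_u$. Hence

$$\mathrm{Reg}_n\le I(t)+\mathbb E(n-N)^+ .$$

The compensated count $N-\int_0^tZ_u\,du$ has second moment at most $t$, and $Z_u\ge\alpha-\Delta_u$. So $\mathbb E(n-N)^+\le\sqrt t+I(t)$. If $n\ge1/\alpha$, then $1/\alpha\le\sqrt t$, and (9) gives the first bound. Otherwise it follows from $\mathrm{Reg}_n\le n\le\sqrt t$.

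For the second bound, Proposition 1 gives $\mathcal E_k\le2L\,2^{-ks/d}$. Use (9) in Lemma 3 with $K=\lceil\frac d{d+s}\log_2t\rceil$, and apply (3). ∎

For the lower bound, a *sampler* is any rule that maps the previous draws and their collision tests to a distribution for the next draw. It may know $n$ and all parameters of the class. Its errors $\mathrm{TV}_i$ and $\mathrm{Reg}_n$ are defined using the total variation distance to the uniform law on $A$.

**Theorem 13.** Fix $0<s\le1$, $L\ge4d$ and $0<\alpha_0\le1/2$. For all large $n$ and every sampler, some $(s,L)$-regular finite union of boxes $A$, with $\alpha_0\le|A|\le2\alpha_0$, has

$$\mathrm{Reg}_n\ge\frac1{65d}\Big(\frac{Ln}{\alpha_0}\Big)^{d/(d+s)}.$$

*Proof.* Let $1/\eta$ be the least even integer that is at least $(Ln/\alpha_0)^{1/(d+s)}$. Divide the half $\{x_1>1/2\}$ of $S$ into $M=\eta^{-d}/2$ cubes of side $\eta$. Put

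$$J=\lfloor L\eta^{s-d}/(4d)\rfloor\ge L\eta^{s-d}/(8d),\qquad b=2\lfloor M/(2J)\rfloor .$$

For large $n$ we have $b\ge4$, $bJ\ge M/2$ and $J\eta^d\le\alpha_0$.

Fix $J$ disjoint groups of $b$ cubes. Let $A$ consist of the slab $\{x_1\le\alpha_0\}$ and one cube from each group, chosen uniformly and independently. This set is $(s,L)$-regular, since for $h\le1$,

$$\omega(h)\le h+J\eta^d\min(1,2dh/\eta)\le(1+L/2)h^s .$$

It suffices to bound the average $\bar R$ of $\mathrm{Reg}_n$ over $A$.

Call a group *open* if its free cube has not been hit and fewer than $b/2$ of its cubes have been tested. Given the first $i$ draws and tests, the free cube of an open group is uniform among its untested cubes. Let $o_i$ be the number of open groups. Let $z_i$ be the probability that the next draw falls in an untested cube of an open group.

The conditional expected mass that the sampler gives to the free cubes of open groups is at most $2z_i/b\le z_i/2$. Compare the sampler with the target, first on the obstacles and then on these cubes. This gives

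$$\mathbb E[\mathrm{TV}_i\mid\text{past}]\ge\frac{z_i}2,\qquad \mathbb E[\mathrm{TV}_i\mid\text{past}]\ge\frac{o_i\eta^d}{2\alpha_0}-\frac{z_i}2 .$$

The first inequality gives $\sum_{i<n}\mathbb Ez_i\le2\bar R$. The expected number of groups closed by a hit is at most $(2/b)\sum_{i<n}\mathbb Ez_i$. The same bound holds for groups closed by $b/2$ tests. So $\mathbb Eo_i\ge J-8\bar R/b$ for all $i<n$.

If $\bar R\le bJ/16$, then $\mathbb Eo_i\ge J/2$, and adding the two inequalities gives $\bar R\ge nJ\eta^d/(8\alpha_0)$. In either case

$$\bar R\ge\min\Big\{\frac{\eta^{-d}}{64},\ \frac{nL\eta^s}{64d\,\alpha_0}\Big\},$$

and the choice of $\eta$ proves the claim. ∎

The first bound in Theorem 12 thus has the correct dependence on $n$, $L$ and $\alpha$. Moreover, no sampler satisfies $\mathbb E\,\mathrm{TV}_n=O(n^{-\gamma})$ uniformly on this class with $\gamma>s/(d+s)$.

The last result shows that the change of cutting rule is needed in high dimension.

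**Proposition 14.** Let $d\ge14$, $c_0=2\ln(3/2)$ and $\gamma_d=c_0/(d-1-c_0)$, so that $\gamma_d<1/(d+1)$. For infinitely many $n$ there is a $(1,2)$-regular $A$ with $|A|\ge1/2$, whose only obstacle is a flat wall, on which the sample rule has $\mathrm{Reg}_n\ge n^{1-\gamma_d-o(1)}$.

*Proof.* For a large integer $l$, put $k=dl$, $\epsilon=e^{-l/3}/(4k)$ and $\delta=e^{-(d-1)l/2}$. The obstacle is $\{y\le x_1\le y+\epsilon\}$, with $y$ uniform on $[0,1]$. Couple $\mathcal T$ with the tree $\mathcal T_0$ for $A=S$ by taking each cutting point to be the first free point of a shared uniform sequence.

Let $v\in\mathcal T_0$ have depth $k$ and first side $\ell\ge e^{-l/3}$. With probability at least $\ell-(k+1)\epsilon\ge\ell/2$ over $y$, the wall lies within this side and misses the cutting points of all $k$ ancestors. Then $v\in\mathcal T$ and $e_v=V_v\epsilon/\ell$.

Follow $\xi$ in $\mathcal T_0$. The first side of $v_k$ is a product of $l$ of the ratios $r_i$. It is at least $e^{-l/3}$ with probability

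$$\mathbb P(\mathrm{Poisson}(2l/3)\ge l)\ge e^{l/3}(2/3)^l/(e\sqrt l).$$

Independently, the product of the other sides is at most $\delta$ with probability tending to $1/2$. Hence, for some $c>0$ depending on $d$, the tree $\mathcal T$ satisfies

$$\mathbb E\sum_{\text{depth }k}e_v1_{\{V_v\le\delta\}}\ge\mu:=c\,l^{-3/2}(2/3)^l .$$

Let $n=\lfloor\mu/(2\delta)\rfloor$. After $i<n$ draws, at most $n$ of these nodes have been cut, and the others lie inside leaves. So $\mathbb E\sum_{\text{leaves}}e_v\ge\mu/2$. Because $f_i$ is constant on leaves, $\mathrm{TV}_i\ge\frac12\sum_{\text{leaves}}e_v$. Some $y$ therefore has $\mathrm{Reg}_n\ge n\mu/4$, and $\mu=n^{-\gamma_d+o(1)}$. ∎

## IV. Summary

The sampler of [1], [2] converges almost surely in total variation on every measurable free space of positive volume. It converges pointwise under a local Dini condition, and at a polynomial rate on regular sets. With midpoint cuts, its cumulative error is minimax optimal up to a factor depending only on $d$ and $s$. We have not determined the exact worst-case exponent of the sample rule, or whether the logarithmic factor in the second bound of Theorem 12 is needed.
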